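\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Nagaev type deviation inequalities in an arbitrary norm for self-decomposable random vectors with power-type tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ have i.i.d. Pareto, symmetric Pareto or Student coordinates with tail exponent $q>1$, and equip $\R^n$ with any seminorm. We show that $1$-Lipschitz functions of $X$ obey a two-term deviation inequality of the form known for linear combinations. The constants depend only on $q$, and the sub-Gaussian coefficient is the largest mean absolute deviation of such a function. For convex $1$-Lipschitz functions we determine the worst case averaged quantiles up to constants, at every level and for every seminorm. For unconditional seminorms the matching lower bound holds for tail probabilities as well. The results on averaged quantiles hold for all integrable self-decomposable vectors with no Gaussian part whose L\'evy density decays at a bounded polynomial rate along rays.
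\end{abstract}

\tableofcontents

\section{Introduction}

Let $X$ be a random vector in $\R^n$ with i.i.d. coordinates and let $\Vert\cdot\Vert$ be a norm. When the coordinates are symmetric and log-concave, a theorem of Lata\l a and Wojtaszczyk \cite{LW} reduces the deviations of $1$-Lipschitz functions of $X$ to those of linear functionals, for every norm and with universal constants. For tails of order $x^{-q}$, $q>2$, the linear problem goes back to Fuk and Nagaev \cite{FN}. In the form given by Fresen \cite{Fr} (see also Rio \cite{Rio}), the answer is
\begin{equation}
\PP\left\{\left\vert\sum_{i=1}^na_i(X_i-\E X_i)\right\vert>C_q\left(t\vert a\vert_2+e^{t^2/(2q)}\vert a\vert_q\right)\right\}\leq Ce^{-t^2/2}\label{linear}
\end{equation}
In this setting, however, linear functionals are far from extremal. For the Euclidean norm they have bounded fluctuations, while $\max_i\vert X_i\vert$ fluctuates on the scale $n^{1/q}$.

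We know of three kinds of nonlinear estimate. Bounded difference arguments \cite{MF,Rio} apply to any norm, but their variance term is $\sum\Vert e_i\Vert^2$, which gives the scale $\sqrt n$ in the example above. The general inequalities for infinitely divisible vectors in \cite{Hou,Wu} likewise use only the norms of the jumps. For $f=\Vert\cdot\Vert$, the inequality of Einmahl and Li \cite{EL} involves the weak variance, but it measures deviation above $(1+\varepsilon)\E\Vert X\Vert$. Finally there are gradient methods \cite{BCR,CGGR,Feng,FrII}. For instance, Fresen \cite[Theorem 2]{FrII} uses the tools of \cite{Fr} to show that for suitably regular laws, if $\vert\nabla f\vert_p\leq1$ and $2q/(q-2)<p<\infty$, then
\begin{equation}
\PP\left\{\vert f(X)-\mathbb{M}f(X)\vert>C_{p,q}t\left(n^{1/2-1/p}+n^{1/q}e^{t^2/(2q)}\right)\right\}\leq Ce^{-t^2/2}\label{partII}
\end{equation}
For a general norm, replacing the gradient by its worst possible value leads to the quantity
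\begin{equation}
\Gamma(X)=\sup_{\Vert a\Vert_*\leq1}\left(\sum_{i=1}^na_i^2X_i^2\right)^{1/2}\label{Gamma}
\end{equation}
and this can exceed the true scale by an unbounded factor (Proposition \ref{example}).

We prove two results in which nothing is lost as $n$ grows.

\medskip

\noindent $i.$ For Pareto and Student coordinates and any seminorm, Lipschitz functions satisfy an inequality of the form (\ref{linear}) in which the coefficient of $t$ is the true scale of fluctuation (Theorem \ref{main}). Thus a bound on first moments improves itself to a sub-Gaussian bound plus a one-jump term. The closest results of this kind that we know are those of E. Milman \cite{Mil} and of Gozlan, Roberto and Samson \cite{GRS}. They obtain exponential concentration from weak concentration, assuming respectively log-concavity and a dimension free bound. Both assumptions fail for power-type tails.

\medskip

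\noindent $ii.$ For a class of self-decomposable vectors containing these examples, we reduce the problem to the mean effect of one additional jump (Theorem \ref{general}). For convex Lipschitz functions the resulting estimate of averaged quantiles is two-sided, for every seminorm and at every level.

\medskip

For the class of all Lipschitz functions we prove matching lower bounds only in special cases (Corollary \ref{symmetric} and Remark \ref{stable}). In general our bounds for that class differ by the factor $t$ in the first term. We evaluate the scale of fluctuation in closed form for symmetric norms, Pareto laws and $q>2$. For a general seminorm it is given by a variational formula.

The upper bound comes from exposing $X$ in such a way that the unexposed part is always a shrunken copy of $X$. This is possible by the representation of self-decomposable laws due to Wolfe \cite{Wol} and to Jurek and Vervaat \cite{JV}. The use of a Poisson martingale representation to prove deviation inequalities is as in Wu \cite{Wu}. Controlling a martingale through a class that is preserved by conditioning is in the spirit of Eldan's stochastic localization \cite{Eld}. The idea of replacing a quantile by a norm is taken from \cite{Fr}.

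\section{Main results}

Fix a seminorm $\Vert\cdot\Vert$ on $\R^n$. Let $\mathcal{L}$ be the class of functions with $\vert f(x)-f(y)\vert\leq\Vert x-y\Vert$ for all $x,y$, and let $\mathcal{C}$ consist of the convex members of $\mathcal{L}$. Throughout, $\F$ is one of these two classes, and
\[
\omega=\sup_{f\in\F}\E\vert f(X)-\E f(X)\vert
\]
The choice $\Vert x\Vert=\Vert\sum x_iv_i\Vert_E$ covers Lipschitz functions of $\sum X_iv_i$ in any normed space $E$. We consider the following laws.

\medskip

\noindent (P) $X_i\geq0$ and $\PP\{X_i>x\}=(1+x)^{-q}$ for $x>0$.

\noindent (SP) $X_i$ is symmetric and $\PP\{\vert X_i\vert>x\}=(1+x)^{-q}$ for $x>0$.

\noindent (St) $X_i$ has Student's distribution with $q$ degrees of freedom.

\begin{theorem}\label{main}
Let $1<q<\infty$, let $(X_i)_1^n$ be i.i.d. with law (P), (SP) or (St), and set $\Lambda=\left(\sum_1^n\Vert e_i\Vert^q\right)^{1/q}$. For all $t\geq1$ and all $f\in\F$,
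\begin{equation}
\PP\left\{\vert f(X)-\E f(X)\vert>C_q\left(t\omega+e^{t^2/(2q)}\Lambda\right)\right\}\leq e^{-t^2/2}\label{main upper}
\end{equation}
Suppose that $\F=\mathcal{C}$, and that either the seminorm is unconditional or $t\omega\geq e^{t^2/(2q)}\Lambda$. Then there exists $f\in\mathcal{C}$ such that
\begin{equation}
\PP\left\{\vert f(X)-\E f(X)\vert\geq c_q\left(t\omega+e^{t^2/(2q)}\Lambda\right)\right\}\geq c_qe^{-t^2/2}\label{main lower}
\end{equation}
\end{theorem}

\begin{corollary}\label{symmetric}
Let $q>2$, let the law be (P) or (SP), and let $\Vert\cdot\Vert$ be a symmetric norm. Then for both classes $c_q\rho\leq\omega\leq C_q\rho$, where
\[
\rho=\sup_{\Vert a\Vert_*\leq1}\left(\sum_{i=1}^na_{[i]}^2\left(\frac ni\right)^{2/q}\right)^{1/2}
\]
Hence for every $t\geq1$, with $\rho$ in place of $\omega$, (\ref{main upper}) holds for all $f\in\mathcal{L}$ and (\ref{main lower}) holds for some $f\in\mathcal{C}$.
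\end{corollary}

When $\Vert\cdot\Vert_*=\vert\cdot\vert_p$ we have $\Lambda=n^{1/q}$. By H\"older's inequality $\rho$ is then of order $n^{1/2-1/p}$, $(n\log(en))^{1/q}$ or $n^{1/q}$, according as $p$ is greater than, equal to or less than $2q/(q-2)$. So for these laws the factor $t$ in the second term of (\ref{partII}) can be removed, and what remains is sharp.

We now describe the general result. For $K\geq1$, say that a random vector $X$ in $\R^n$ is of \emph{power type} $K$ if it is integrable and infinitely divisible, has no Gaussian part, and has L\'evy measure
\[
\Pi(A)=\int_{S^{n-1}}\int_{\R}1_A(e^x\theta)k(\theta,x)\,dx\,d\mu(\theta)
\]
where $\mu$ is a non-zero finite measure and $k>0$ is a measurable function with
\begin{equation}
e^{-Kh}k(\theta,x)\leq k(\theta,x+h)\leq k(\theta,x)\qquad\text{for all }h\geq0\label{power type}
\end{equation}
The right hand inequality expresses self-decomposability. The coordinates of $X$ need not be independent.

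For a random variable $\xi$, let $\xi^*$ be the non-increasing rearrangement of $\vert\xi\vert$ on $(0,1)$. For $0<\delta\leq1$ define the averaged quantile and its worst case value by
\[
[\xi]_\delta=\frac1\delta\int_0^\delta\xi^*(s)\,ds\hspace{2cm}D(\delta)=\sup_{f\in\F}\left[f(X)-\E f(X)\right]_\delta
\]
so that $D(1)=\omega$. The mean effect on $f$ of an additional jump $u$ is
\[
\phi_f(u)=\E f(X+u)-\E f(X)
\]
We measure the collective size of these effects, and the size of the largest ones, by
\begin{eqnarray*}
\sigma&=&\inf\left\{s>0:\sup_{f\in\F}\int\min\left\{\frac{\phi_f^2}{s^2},\frac{\vert\phi_f\vert}{s}\right\}d\Pi\leq1\right\}\\
J(\delta)&=&\sup\left\{\int\vert\phi_f\vert\,d\pi:f\in\F,\ 0\leq\pi\leq\delta^{-1}\Pi,\ \pi(\R^n)\leq1\right\}\qquad(\delta>0)
\end{eqnarray*}
Both are finite, since $\vert\phi_f(u)\vert\leq\Vert u\Vert$ and $\int\min\{\vert u\vert^2,\vert u\vert\}d\Pi<\infty$.

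\begin{theorem}\label{general}
Let $X$ be of power type $K$ and let $\Vert\cdot\Vert$ be any seminorm. Then $c_K\sigma\leq\omega\leq C_K\sigma$. For all $t\geq1$, with $\delta=e^{-t^2/2}$,
\begin{equation}
c_K\left(\sigma+J(\delta)\right)\leq D(\delta)\leq C_K\left(t\sigma+J(\delta)\right)\label{general both}
\end{equation}
If $\F=\mathcal{C}$ then the upper bound can be reversed:
\begin{equation}
D(\delta)\geq c_K\left(t\sigma+J(\delta)\right)\label{general convex}
\end{equation}
\end{theorem}

\underline{Notation and conventions:} The letters $C$ and $c$ stand for positive constants that depend only on their subscripts and may change from line to line. In particular they never depend on $n$ or on the seminorm. We write $\vert\cdot\vert_p$ for the $\ell_p^n$ norm, $\vert\cdot\vert=\vert\cdot\vert_2$, $(e_i)_1^n$ for the standard basis, $\mathbb{M}$ for a median, and $(a_{[i]})_1^n$ for the numbers $\vert a_i\vert$ in non-increasing order. The condition $\Vert a\Vert_*\leq1$ means that $\langle a,x\rangle\leq\Vert x\Vert$ for all $x$. A seminorm is unconditional if it is invariant under sign changes of the coordinates, and symmetric if it is also invariant under their permutations.

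\section{Random vectors of power type}

In this section $X$ is of power type $K$. Since $\F$ is invariant under translations we assume that $\E X=0$. For $f\in\F$ we write $\xi_f=f(X)-\E f(X)$.

\subsection{A norm for quantiles}

The functional $[\cdot]_\delta$ is a norm. It is equivalent to the expected maximum of a Poisson sample that is used in \cite{Fr}. It is non-increasing in $\delta$, the product $\delta[\xi]_\delta$ is non-decreasing in $\delta$, and $\PP\{\vert\xi\vert>[\xi]_\delta\}\leq\delta$. If $\PP(A)\leq\delta$ then $\E\vert\xi\vert1_A\leq\delta[\xi]_\delta$. For $y\geq0$ and $\lambda>0$, the definition and Jensen's inequality give
\begin{equation}
y\min\left\{1,\delta^{-1}\PP\{\vert\xi\vert>y\}\right\}\leq[\xi]_\delta\leq y+\delta^{-1}\E(\vert\xi\vert-y)_+\label{norm one}
\end{equation}
and
\begin{equation}
[\xi]_\delta\leq\lambda^{-1}\log\left(\delta^{-1}\E e^{\lambda\vert\xi\vert}\right)\label{norm two}
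\end{equation}

\subsection{A self-similar exposure of the jumps}

By (\ref{power type}), for measurable $\Psi\geq0$ and $\lambda\geq1$,
\begin{equation}
\int\Psi(\lambda u)\,d\Pi(u)\leq\lambda^K\int\Psi\,d\Pi\label{dilate}
\end{equation}
Also by (\ref{power type}), $k(\theta,\cdot)$ is locally Lipschitz and $0\leq-\partial_xk\leq Kk$ almost everywhere. Let $\nu$ be defined like $\Pi$, with $-\partial_xk$ in place of $k$. For $\mu$-almost every $\theta$, $k(\theta,x)\to0$ as $x\to\infty$. Therefore
\begin{equation}
\nu\leq K\Pi\hspace{2cm}\int\Psi\,d\Pi=\int_0^\infty\!\!\int\Psi(e^{-\tau}u)\,d\nu(u)\,d\tau\label{nu}
\end{equation}
Let $N$ be a Poisson process on $(0,\infty)\times\R^n$ with intensity $d\tau\,d\nu(u)$, and let $\widetilde N$ be its compensated version. We regard $\tau$ as time. By (\ref{nu}), the points $e^{-\tau}u$ with $(\tau,u)\in N$ form a Poisson process $\eta$ with intensity $\Pi$. So, as in \cite{JV,Wol}, we may take $X=Z_\infty$, where
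\[
Z_\tau=\int_{(0,\tau]\times\R^n}e^{-s}u\,d\widetilde N(s,u)
\]
By stationarity of $N$, the vector $X-Z_\tau$ is independent of the past at time $\tau$ and is distributed as $e^{-\tau}X$. Adding a point $u$ to $\eta$ adds $u$ to $X$, so the Mecke formula \cite[Theorem 4.1]{LP} reads
\begin{equation}
\E\sum_{u\in\eta}\Psi(u,X)=\int\E\Psi(u,X+u)\,d\Pi(u)\label{Mecke}
\end{equation}
for $\Psi$ non-negative or absolutely integrable.

\begin{lemma}\label{representation}
Let $f\in\F$, and let $\phi_\tau$ be the function $\phi_{f_\tau}$ associated to the random element $f_\tau(x)=e^\tau f(Z_{\tau-}+e^{-\tau}x)$ of $\F$. Then $\phi_\tau(u)$ is predictable and
\[
\xi_f=\int e^{-\tau}\phi_\tau(u)\,d\widetilde N(\tau,u)
\]
\end{lemma}

\begin{proof}
The function $F(\tau,z)=\E f(z+e^{-\tau}X)$ is continuous, and $F(\tau,Z_\tau)$ is the martingale of conditional expectations of $f(X)$. It jumps only at the points $(\tau,u)$ of $N$, and the jump there is
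\[
F(\tau,Z_{\tau-}+e^{-\tau}u)-F(\tau,Z_{\tau-})=e^{-\tau}\phi_\tau(u)
\]
This expression is predictable and is at most $e^{-\tau}\Vert u\Vert$ in absolute value, so its compensated integral is a uniformly integrable martingale. Every martingale in the filtration of a Poisson process is purely discontinuous, and so is determined by its initial value and its jumps \cite[III.4.34 and I.4.19]{JS}.
\end{proof}

If $\sigma=0$ then every $\phi_f$ vanishes $\Pi$-almost everywhere, and by the lemma all the quantities in Theorem \ref{general} are zero. We assume from now on that $\sigma>0$. When $s$ is multiplied by $\lambda\geq1$, the supremum in the definition of $\sigma$ is multiplied by a number in $[\lambda^{-2},\lambda^{-1}]$. It is therefore continuous in $s$, and
\begin{equation}
\sup_{f\in\F}\int\min\left\{\phi_f^2,\sigma\vert\phi_f\vert\right\}d\Pi=\sigma^2\label{sigma}
\end{equation}

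\begin{lemma}\label{J lemma}
For all $f\in\F$, $\delta>0$ and $y\geq J(\delta)$,
\begin{equation}
\Pi\{\vert\phi_f\vert>y\}\leq\delta\hspace{2cm}\int_{\{\vert\phi_f\vert>y\}}\vert\phi_f\vert\,d\Pi\leq\delta y\label{J tail}
\end{equation}
Moreover $J(\delta)\leq(1+\delta^{-1})\sigma$, the function $\delta J(\delta)$ is non-decreasing, and the function $\delta^{1/K}J(\delta)$ is non-increasing.
\end{lemma}

\begin{proof}
Put $A=\{\vert\phi_f\vert>y\}$. If $\Pi(A)>\delta$, restrict $\Pi$ to a subset of $A$ of finite measure greater than $\delta$ and normalize. This gives an admissible $\pi$ with $\int\vert\phi_f\vert d\pi>y$, which is impossible. So $\Pi(A)\leq\delta$, and taking $\pi=\delta^{-1}\Pi\vert_A$ proves (\ref{J tail}). The next assertion follows from (\ref{sigma}) by splitting the integral at $\vert\phi_f\vert=\sigma$. The monotonicity of $\delta J(\delta)$ follows by multiplying $\pi$ by a constant.

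For the last assertion let $\lambda=e^\tau\geq1$ and $\tilde f(x)=\lambda\E f(Z_\tau+x/\lambda)$. Then $\tilde f\in\F$. If $X'$ is an independent copy of $X$ then $Z_\tau+X'/\lambda$ is distributed as $X$, and so
\[
\phi_{\tilde f}(\lambda u)=\lambda\phi_f(u)
\]
If $\pi\leq\delta^{-1}\Pi$ then by (\ref{dilate}) its image under $u\mapsto\lambda u$ is at most $\lambda^K\delta^{-1}\Pi$. Hence $J(\lambda^{-K}\delta)\geq\lambda J(\delta)$.
\end{proof}

\subsection{The upper bound (martingale approach)}

\begin{proposition}\label{upper}
For $t\geq1$ and $\delta=e^{-t^2/2}$, $D(\delta)\leq3\sqrt K\,t\sigma+C_KJ(\delta)$.
\end{proposition}

\begin{proof}
Set $y=J(\delta)$ and $z=J(\sqrt\delta)$. By Lemma \ref{J lemma}, $z\leq e^{-t^2/(4K)}y$, so $z\leq y$ and $t^2z\leq4Ky$. Using Lemma \ref{representation}, write $\xi_f=M_1+M_2+M_3$, where the integrand is restricted respectively to the sets
\[
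\{\vert\phi_\tau\vert\leq z\}\hspace{1.5cm}\{z<\vert\phi_\tau\vert\leq y\}\hspace{1.5cm}\{\vert\phi_\tau\vert>y\}
\]
Since $f_\tau\in\F$, the bounds (\ref{sigma}) and (\ref{J tail}) apply to $\phi_\tau$ at every time and on every sample path.

\medskip

\noindent\underline{Small jumps:} By (\ref{sigma}), $\int_{\{\vert\phi_\tau\vert\leq z\}}\phi_\tau^2d\Pi\leq\sigma\max\{\sigma,z\}$. So by (\ref{nu}), $M_1$ is the final value of a martingale with jumps bounded by $z$ and predictable quadratic variation at most $v=K(\sigma+z)^2$. The exponential supermartingale, together with $e^x-1-x\leq x^2$ for $\vert x\vert\leq1$, gives $\E e^{\pm\lambda M_1}\leq e^{\lambda^2v}$ for $0<\lambda\leq1/z$. Taking $\lambda=\min\{t/\sqrt v,1/z\}$ in (\ref{norm two}),
\[
[M_1]_\delta\leq\lambda v+2t^2\lambda^{-1}\leq3t\sqrt v+2t^2z\leq3\sqrt K\,t\sigma+C_Ky
\]

\noindent\underline{Intermediate jumps:} Let $Q_\tau$ count the points $(s,u)\in N$ with $s\leq\tau$ and $\vert\phi_s(u)\vert>z$. By (\ref{J tail}) its intensity is at most $K\sqrt\delta$. With $S=\int_0^\infty e^{-\tau}dQ_\tau$ we therefore have $\vert M_2\vert\leq y(S+K)$. The first point contributes at most $1$ to $S$, so
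\[
\E(S-1)_+\leq\E\int_0^\infty e^{-\tau}Q_{\tau-}\,dQ_\tau\leq K^2\delta\int_0^\infty\tau e^{-\tau}d\tau=K^2\delta
\]
By (\ref{norm one}), $[M_2]_\delta\leq(1+K^2+K)y$.

\medskip

\noindent\underline{Large jumps:} By (\ref{nu}) and (\ref{J tail}), $\E\vert M_3\vert\leq2K\delta y$, and so $[M_3]_\delta\leq2Ky$.

\medskip

The result follows from the triangle inequality.
\end{proof}

\subsection{The lower bound (one large jump)}

\begin{proposition}\label{one jump}
For $0<\delta\leq1$, $J(\delta)\leq2eD(\delta)$.
\end{proposition}

\begin{proof}
Fix $f\in\F$ and an admissible $\pi$. By (\ref{power type}) $\Pi$ has infinite mass, so we may enlarge $\pi$ to a probability measure with $\delta\pi\leq\Pi$. We can then realize $X$ as $X_0+U_1+\cdots+U_P$, where $P$ is Poisson with mean $\delta$, each $U_j$ has law $\pi$, and all the variables on the right are independent. For fixed $u$, conditioning on $\{P=0\}$ and using $f(\cdot+u)\in\F$ gives
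\[
\E\vert f(X_0+u)-\E f(X+u)\vert\leq e^\delta\omega
\]
Hence $\vert\phi_f(u)\vert\leq e\omega+\E\vert f(X_0+u)-\E f(X)\vert$. Now integrate with respect to $\pi$. Since $\PP\{P=1\}=\delta e^{-\delta}$,
\[
\int\vert\phi_f\vert\,d\pi\leq e\omega+\frac{\E\vert\xi_f\vert1_{\{P=1\}}}{\delta e^{-\delta}}\leq e\omega+e[\xi_f]_\delta
\]
Finally, $\omega=D(1)\leq D(\delta)$.
\end{proof}

\subsection{The lower bound (many small jumps)}

By a \emph{tilt} we mean a measurable function $g:\R^n\to[-1,1]$ that vanishes near the origin. For a tilt $g$ put
\[
r(g)=\int g^2d\Pi\hspace{1.2cm}I_g=\sum_{u\in\eta}g(u)-\int g\,d\Pi\hspace{1.2cm}L_g=\frac{e^{I_g}}{\E e^{I_g}}
\]
Under the measure $L_g\,d\PP$, $N$ is a Poisson process whose intensity has been multiplied by $\exp g(e^{-\tau}u)$, and $\eta$ has intensity $e^g\Pi$. From the formula $\log\E e^{pI_g}=\int(e^{pg}-1-pg)d\Pi$ we get
\begin{equation}
1\leq\E e^{I_g}\leq e^{r(g)}\hspace{2cm}\left(\E L_g^4\right)^{1/4}\leq e^{13r(g)}\label{tilt moments}
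\end{equation}
The next lemma turns a change of mean under a tilt into a tail estimate. It does not require $\xi_f$ to have any moment beyond the first.

\begin{lemma}\label{tilt lemma}
Suppose that $\varepsilon>0$ and $J(\varepsilon)\leq\sigma$. For every tilt $g$, every $f\in\F$ and every $s>0$,
\[
\E L_g\vert\xi_f\vert\leq s+4K\varepsilon\sigma+\sqrt K\,\sigma e^{13r(g)}\,\PP\{\vert\xi_f\vert>s\}^{1/4}
\]
\end{lemma}

\begin{proof}
Use Lemma \ref{representation} to write $\xi_f=M'+M''$, restricting the integrand to $\{\vert\phi_\tau\vert\leq\sigma\}$ and to its complement. By (\ref{nu}) and (\ref{sigma}), $\E(M')^2\leq K\sigma^2$. By (\ref{nu}) and (\ref{J tail}), on every sample path,
\[
\int_0^\infty\!\!\int_{\{\vert\phi_\tau\vert>\sigma\}}e^{-\tau}\vert\phi_\tau\vert\,d\nu\,d\tau\leq K\varepsilon\sigma
\]
Thus $M''$ is a sum of jumps minus a compensator of size at most $K\varepsilon\sigma$. The tilt multiplies the intensity of $N$ by at most $e$, so $\E L_g\vert M''\vert\leq(1+e)K\varepsilon\sigma$. To finish, use
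\[
\vert\xi_f\vert\leq s+\vert M''\vert+\vert M'\vert1_{\{\vert\xi_f\vert>s\}}
\]
together with H\"older's inequality with exponents $4,2,4$ and (\ref{tilt moments}).
\end{proof}

We now fix the constants
\[
\kappa=\frac{1}{11Ke^{K/2}}\hspace{2cm}\varepsilon=\frac{\kappa}{720K}
\]

\begin{proposition}\label{gaussian}
Let $t\geq1$ and suppose that $J(\varepsilon)\leq\sigma/t$. If either $t=1$ or $\F=\mathcal{C}$, then there exists $f\in\F$ with
\[
\PP\left\{\vert\xi_f\vert>\kappa t\sigma/180\right\}\geq c_Ke^{-t^2/2}
\]
\end{proposition}

\begin{proof}
It suffices to find $f\in\F$ and a tilt $g$ such that
\begin{equation}
r(g)\leq1+\frac{t^2}{104}\hspace{2cm}\E L_g\vert\xi_f\vert\geq\frac{\kappa t\sigma}{60}\label{goal}
\end{equation}
Indeed, with $s=\kappa t\sigma/180$ we have $4K\varepsilon\sigma\leq s$, and Lemma \ref{tilt lemma} gives $\PP\{\vert\xi_f\vert>s\}\geq c_Ke^{-52r(g)}$.

Put $y=\sigma/t$. By (\ref{J tail}), the set $\{\vert\phi_f\vert>y\}$ contributes at most $\varepsilon\sigma^2$ to the integral in (\ref{sigma}). So we may choose $f\in\F$ with
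\begin{equation}
\int_{\{\vert\phi_f\vert\leq y\}}\phi_f^2\,d\Pi>\frac{\sigma^2}{2}\label{chosen}
\end{equation}

\noindent\underline{The case $t=1$:} Let $g=\phi_f/\sigma$ on $\{\vert\phi_f\vert\leq\sigma,\ \vert u\vert\geq\beta\}$ and $g=0$ elsewhere. Then $r(g)\leq1$ by (\ref{sigma}). If $\beta>0$ is small enough, (\ref{Mecke}) and (\ref{chosen}) give
\[
\E\,\xi_fI_g=\int g\phi_f\,d\Pi\geq\frac\sigma2
\]
By (\ref{tilt moments}), $\vert I_g\vert\leq e^{I_g}+e^{-I_g}\leq e(L_g+L_{-g})$. So one of the two numbers $\E L_{\pm g}\vert\xi_f\vert$ is at least $\sigma/(4e)$, and (\ref{goal}) holds.

\medskip

\noindent\underline{The case $\F=\mathcal{C}$:} We shall stretch each jump of $X$ along its own ray. Convexity bounds the resulting gain from below, and (\ref{power type}) shows that the stretching amounts to a tilt.

The function $\phi_f$ is convex, belongs to $\mathcal{L}$ and vanishes at $0$. Let $a$ be a subgradient of $\phi_f$ at $0$, so that $\Vert a\Vert_*\leq1$. The functions
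\[
f_0=\tfrac12\left(f-\langle a,\cdot\rangle\right)\hspace{1.2cm}f_1=\langle a,\cdot\rangle\hspace{1.2cm}f_2=-\langle a,\cdot\rangle
\]
lie in $\mathcal{C}$. We have $\phi_{f_0}\geq0$ and $\vert\phi_f\vert\leq3\max_j(\phi_{f_j})_+$. By (\ref{chosen}), for some $j$,
\[
\int\min\left\{(\phi_{f_j})_+,y\right\}^2d\Pi>\frac{\sigma^2}{54}
\]
We rename this $f_j$ as $f$. On each ray from the origin, $\phi_f$ is now either non-positive, or non-negative and non-decreasing. Define
\[
\psi(u)=\min\left\{(\phi_f(u))_+,y\right\}1_{\{\vert u\vert\geq\beta\}}
\]
Then $\psi$ is non-decreasing along rays. For small $\beta>0$ we have $\sigma^2/60\leq\int\psi^2d\Pi\leq\sigma^2$, where the upper bound comes from (\ref{sigma}). Put
\[
b=\frac{\kappa t}{\sigma}\hspace{1.2cm}h(u)=\int_0^1\psi(e^xu)\,dx\hspace{1.2cm}T(u)=e^{bh(u)}u
\]
and $Y=X+\sum_{u\in\eta}(T(u)-u)$. The sum has finitely many non-zero terms because $T(u)=u$ for $\vert u\vert\leq\beta/e$.

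\medskip

\noindent\underline{Claim 1:} There is a tilt $g$ with $r(g)\leq t^2/121$ such that $Y$ has the law of $X$ under $L_g\,d\PP$.

\noindent\underline{Proof of Claim 1:} Fix a ray and regard $\psi$, $h$ and $k$ as functions of $x=\log\vert u\vert$. Then $\psi(x)\leq h(x)\leq\psi(x+1)$, and almost everywhere
\[
0\leq h'(x)=\psi(x+1)-\psi(x)\leq\psi(x+1)
\]
So $T$ acts on the ray as the increasing bi-Lipschitz bijection $x\mapsto\bar x=x+bh(x)$ of $\R$. It maps $\Pi$ to $e^g\Pi$, where
\[
g(\bar x)=\log\frac{k(x)}{k(\bar x)}-\log\left(1+bh'(x)\right)
\]
By (\ref{power type}) both logarithms lie in $[0,Kb\psi(x+1)]$. Since $\bar x\geq x$, it follows that $\vert g(u)\vert\leq Kb\psi(eu)\leq K\kappa\leq1$ almost everywhere. Thus $g$ is a tilt, and by (\ref{dilate}),
\[
r(g)\leq K^2b^2e^K\int\psi^2d\Pi\leq K^2e^K\kappa^2t^2=\frac{t^2}{121}
\]
The map $T$ takes $A=\{\vert u\vert>\beta/e\}$ onto itself. Write $X=X_0+\sum_{u\in\eta\cap A}u$, where $X_0$ depends only on the points outside $A$. Then $Y=X_0+\sum_{u\in\eta\cap A}T(u)$, and these points $T(u)$ form a Poisson process on $A$ with intensity $e^g\Pi$, independent of $X_0$. This proves the claim.

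\medskip

\noindent\underline{Claim 2:} $\E f(Y)-\E f(X)\geq\kappa t\sigma/60$.

\noindent\underline{Proof of Claim 2:} Put $w=e^{bh}-1\geq b\psi$, and let $p$ be a subgradient of $f$ at $X$. Applying the subgradient inequality at $Y$ and then at each point $X-u$,
\[
f(Y)-f(X)\geq\sum_{u\in\eta}w(u)\langle p,u\rangle\geq\sum_{u\in\eta}w(u)\left(f(X)-f(X-u)\right)
\]
Since $w$ is bounded and vanishes near the origin, (\ref{Mecke}) applies and the right hand side has mean $\int w\phi_f\,d\Pi$. On the rays where $\phi_f\leq0$ we have $w=0$, and on the others $\phi_f\geq\psi$. So this mean is at least $b\int\psi^2d\Pi\geq\kappa t\sigma/60$.

\medskip

By Claim 1, $\E L_g\xi_f=\E f(Y)-\E f(X)$, and so Claim 2 gives (\ref{goal}).
\end{proof}

\subsection{Combining the estimates}

\begin{proof}[Proof of Theorem \ref{general}]
The upper bound in (\ref{general both}) is Proposition \ref{upper}. We next show that $D(\delta)\geq c_Kt\sigma$ whenever $t=1$ or $\F=\mathcal{C}$. If $J(\varepsilon)\leq\sigma/t$, this follows from Proposition \ref{gaussian} and (\ref{norm one}). Otherwise, by Proposition \ref{one jump} and Lemma \ref{J lemma},
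\[
2eD(\delta)\geq J(\delta)\geq\delta^{-1/K}J(1)\geq e^{t^2/(2K)}\varepsilon J(\varepsilon)\geq\frac{t^2}{2K}\cdot\frac{\varepsilon\sigma}{t}
\]
Together with Proposition \ref{one jump} this proves (\ref{general convex}). Since $D$ is non-increasing, the case $t=1$ also gives the lower bound in (\ref{general both}). Lastly $e^{-1/2}D(e^{-1/2})\leq\omega\leq D(e^{-1/2})$ and $J(e^{-1/2})\leq3\sigma$, so (\ref{general both}) with $t=1$ shows that $\omega$ and $\sigma$ are comparable.
\end{proof}

\begin{remark}\label{stable}
If $K<2$ then $c_KJ(\delta)\leq D(\delta)\leq C_KJ(\delta)$ for both classes and all $\delta\leq e^{-1/2}$. This applies with $K=\alpha$ to every non-constant $\alpha$-stable vector, $1<\alpha<2$. It may be compared with the upper bounds of Houdr\'e and Marchal \cite{HM}, which are stated in terms of the total mass of the spectral measure.
\end{remark}

\begin{proof}
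By Lemma \ref{J lemma}, $\Pi\{\vert\phi_f\vert>y\}\leq(J(1)/y)^K$ for $0<y\leq J(1)$. Hence $\int\min\{\phi_f^2,J(1)^2\}d\Pi\leq2(2-K)^{-1}J(1)^2$. With (\ref{J tail}) this gives $\sigma\leq C_KJ(1)$, and so $t\sigma\leq C_K\delta^{-1/K}J(1)\leq C_KJ(\delta)$.
\end{proof}

\section{Proof of Theorem \ref{main}}

\begin{lemma}\label{laws}
Each of the laws (P), (SP) and (St) is infinitely divisible with no Gaussian part. Its L\'evy measure is $\ell(\vert u\vert)\vert u\vert^{-1}du$, on $(0,\infty)$ for (P) and on $\R$ otherwise, where
\[
0\leq-u\ell'(u)\leq C_q\ell(u)\hspace{2cm}0<\ell(u)\leq C_qu^{-q}
\]
\end{lemma}

\begin{proof}
Let $\gamma_p$ denote a gamma variable with shape $p$ and $G$ a standard normal variable, all independent. The law (P) is that of $V=\gamma_1/\gamma_q$. The laws (SP) and (St) are those of $\sqrt{2V}G$, with $V=\gamma_1/\gamma_q^2$ and $V=q/(4\gamma_{q/2})$ respectively.

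By a theorem of Bondesson \cite[Chapter 5]{Bon}, a product of independent gamma variables, each raised to a power of absolute value at least $1$, is a generalized gamma convolution. This means that for some $a\geq0$ and some measure $U$ on $(0,\infty)$,
\[
-\log\E e^{-sV}=as+\int\log(1+s/z)\,dU(z)
\]
As $s\to\infty$, the left side is asymptotic to $\log s$ in the first two cases and to $\sqrt{qs}$ in the third, so $a=0$. The characteristic function of $\sqrt{2V}G$ is $\E e^{-s^2V}$. The L\'evy measures of the exponential and Laplace laws now give the asserted form, with
\[
\ell(u)=\int e^{-uz}dU(z)\ \text{ for (P)}\hspace{1.5cm}\ell(u)=\int e^{-u\sqrt z}dU(z)\ \text{ otherwise}
\]
Since $xe^{-x}\leq e^{-x/2}$, we have $0\leq-u\ell'(u)\leq\ell(u/2)$.

If an infinitely divisible law has a regularly varying tail, then that tail is asymptotic to the tail of its L\'evy measure \cite{EGV,Pak}. By the monotone density theorem \cite[Section 1.7]{BGT}, $\ell(u)\sim c_qu^{-q}$ as $u\to\infty$. In the first two cases, logarithmic growth of the Laplace exponent forces $U$ to be finite, so $0<\ell(0+)<\infty$. In the third case, Karamata's Tauberian theorem and the monotone density theorem give $U((0,z])\sim c_q\sqrt z$ as $z\to\infty$, so $\ell(u)\sim c_q/u$ as $u\to0$. In all cases the continuous functions $\ell(u/2)/\ell(u)$ and $u^q\ell(u)$ have finite limits at $0$ and at $\infty$, and are therefore bounded.
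\end{proof}

The L\'evy measure of $X=(X_i)_1^n$ consists of a copy of this measure on each coordinate axis. So $X$ is of power type $K=C_q$, with $k(\theta,x)=\ell(e^x)$, and $\Pi\{\Vert u\Vert>y\}\leq C_q(\Lambda/y)^q$. Since $\vert\phi_f(u)\vert\leq\Vert u\Vert$ and $q>1$,
\[
J(\delta)\leq\int_0^\infty\min\left\{1,C_q\delta^{-1}(\Lambda/y)^q\right\}dy\leq C_q\delta^{-1/q}\Lambda
\]
For $\delta=e^{-t^2/2}$ write $B(\delta)=t\omega+\delta^{-1/q}\Lambda$. By Theorem \ref{general},
\begin{equation}
D(\delta)\leq C_qB(\delta)\label{DB}
\end{equation}
which implies (\ref{main upper}).

Now let $\F=\mathcal{C}$. We may assume that $\Lambda>0$. We first check that under either hypothesis for (\ref{main lower}),
\begin{equation}
D(\delta)\geq c_qB(\delta)\label{BD}
\end{equation}
Theorem \ref{general} gives $D(\delta)\geq c_qt\omega$, which settles the case $t\omega\geq\delta^{-1/q}\Lambda$. If the seminorm is unconditional then $f(x)=\max_i\Vert e_i\Vert\,\vert x_i\vert$ belongs to $\mathcal{C}$. By independence, for $s\geq\Lambda$,
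\[
c_q(\Lambda/s)^q\leq\PP\{f(X)>s\}\leq C_q(\Lambda/s)^q
\]
So $\E f(X)\leq C_q\Lambda$, and there exists $\delta_q>0$ such that for $\delta\leq\delta_q$,
\begin{equation}
D(\delta)\geq c_q\delta^{-1/q}\Lambda\label{max}
\end{equation}
Since $\delta D(\delta)$ is non-decreasing, (\ref{max}) extends to all $\delta\leq1$ with a smaller constant. This proves (\ref{BD}).

It remains to pass from averaged quantiles to quantiles. Choose $f\in\mathcal{C}$ such that $\xi=f(X)-\E f(X)$ satisfies $[\xi]_\delta\geq D(\delta)/2$. For $0<\lambda<1$,
\[
[\xi]_\delta\leq\lambda[\xi]_{\lambda\delta}+\xi^*(\lambda\delta)\hspace{2cm}B(\lambda\delta)\leq C_q\lambda^{-1/q}B(\delta)
\]
By (\ref{DB}) and (\ref{BD}), $\xi^*(\lambda\delta)\geq(c_q-C_q\lambda^{1-1/q})B(\delta)$. Taking $\lambda$ small in terms of $q$ gives (\ref{main lower}). \rule{0.5em}{0.5em}

\begin{remark}
Suppose that the seminorm is unconditional and $\F=\mathcal{L}$. Then (\ref{main upper}) holds for any independent $X_i$ whose densities lie between $A^{-1}(1+\vert x\vert)^{-q-1}$ and $A(1+\vert x\vert)^{-q-1}$ on $\R$, with a constant depending on $q$ and $A$.
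\end{remark}

\begin{proof}
Let $T_i$ be the increasing map that takes the law (SP) to the law of $X_i$. Comparing tails shows that $1+\vert T_i(x)\vert$ is of the same order as $1+\vert x\vert$. Comparing densities then shows that $T_i$ is bi-Lipschitz, with constants depending on $q$ and $A$. By unconditionality the map $(T_i)_1^n$ is bi-Lipschitz for $\Vert\cdot\Vert$ with the same constants. So both (\ref{main upper}) and $\omega$ transfer from the law (SP).
\end{proof}

\section{The scale of fluctuation}

\subsection{Symmetric norms}

\begin{proof}[Proof of Corollary \ref{symmetric}]
Write $X_i=\mathrm{sgn}(\zeta_i)(e^{\vert\zeta_i\vert/q}-1)$, where the $\zeta_i$ are independent one-sided or two-sided exponential variables. Their joint law satisfies the Poincar\'e inequality with constant $4$ \cite{BL}. For $f\in\mathcal{L}$ we have $\Vert\nabla f\Vert_*\leq1$ almost everywhere, so by rearrangement
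\[
\mathrm{Var}f(X)\leq\frac4{q^2}\E\sum_{i=1}^n(\partial_if(X))^2(1+\vert X_i\vert)^2\leq\frac{4\rho^2}{q^2}\E\max_i\left(\frac in\right)^{2/q}(1+X_{[i]})^2
\]
The variables $(1+X_{[i]})^{-q}$ are the order statistics of a uniform sample. By a theorem of Daniels \cite{Dan}, $\min_i(n/i)(1+X_{[i]})^{-q}$ is uniform on $(0,1)$. So the last expectation equals $q/(q-2)$, and $\omega\leq C_q\rho$.

For the lower bound it suffices to treat $\F=\mathcal{C}$. If $\Vert a\Vert_*\leq1$ then $f(x)=\sum a_{[i]}x_{[i]}$ belongs to $\mathcal{C}$. As in \cite{Fr} we use the R\'enyi representation
\[
1+X_{[i]}=\exp\left(\sum_{j=i}^n\frac{E_j}{qj}\right)
\]
where the $E_j$ are independent standard exponential variables. For $i>j$, $X_{[i]}$ is independent of $E_j$. For $i\leq j$, direct calculation and Jensen's inequality give
\[
\mathrm{Cov}(X_{[i]},E_j)=\frac{\E(1+X_{[i]})}{qj-1}\geq\frac1{qj}\left(\frac nj\right)^{1/q}
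\]
Hence $\mathrm{Cov}(f(X),E_j)\geq q^{-1}a_{[j]}(n/j)^{1/q}$, and by Bessel's inequality
\[
\mathrm{Var}f(X)\geq q^{-2}\sum_{j=1}^na_{[j]}^2\left(\frac nj\right)^{2/q}
\]
On the other hand, since $q>2$, integrating (\ref{main upper}) gives $\mathrm{Var}f(X)\leq C_q(\omega+\Lambda)^2$. By (\ref{max}) with $\delta=1$ we have $\Lambda\leq C_q\omega$. So $\rho\leq C_q\omega$.
\end{proof}

\subsection{A seminorm for which the worst case gradient is too large}

In the following example, jumps of moderate size are hidden by the nearly Gaussian noise of other coordinates. The averaged function $\phi_f$ registers this, and the quantity $\Gamma$ of (\ref{Gamma}) does not.

\begin{proposition}\label{example}
Let $q>2$, let the law be (SP), and let $\F=\mathcal{L}$. For infinitely many $n$ there is a non-zero seminorm on $\R^n$ such that
\[
\mathbb{M}\Gamma(X)\geq c_q(\log n)^{1/2-1/q}(\omega+\Lambda)
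\]
\end{proposition}

\begin{proof}
Let $m$ be a large integer, let $R=\beta\sqrt{m\log m}$ for a small $\beta=\beta(q)>0$, and put $d=\lceil mR^{q-2}\rceil$ and $n=dm$. Then $d^{1/q}$ is of order $\sqrt m(\log m)^{1/2-1/q}$. Identify $\R^n$ with the $d\times m$ matrices, and let $\Vert x\Vert=\sum_1^my_{[i]}$, where $y\in\R^d$ is the vector of row sums of $x$. Since $q>2$, $\Lambda=(dm)^{1/q}\leq C_qm$.

Each row of $X$ has, with probability at least $2m/d$, an entry whose absolute value exceeds $(d/4)^{1/q}-1$. So with probability greater than $1/2$ there are at least $m$ such rows. The indicator $a$ of any $m$ rows satisfies $\Vert a\Vert_*\leq1$. Therefore
\[
\mathbb{M}\Gamma(X)\geq c_q\sqrt m\,d^{1/q}\geq c_qm(\log n)^{1/2-1/q}
\]
By Theorem \ref{general} it remains to show that $\sigma\leq C_qm$.

For $f\in\mathcal{L}$ we have $f(X)=F(Y)$, where $Y$ is the vector of row sums of $X$ and almost everywhere $\vert\partial_iF\vert\leq1$ and $\sum_i\vert\partial_iF\vert\leq m$. Put $b_i=\E\vert\partial_iF(Y)\vert$, so that $\sum b_i\leq m$. By the proof of Lemma \ref{laws}, $Y_i$ is conditionally normal, with a variance that is the sum of $m$ independent copies of $2V$. This variance is at least $c_qm$ outside an event of probability $e^{-c_qm}$. The Cauchy-Schwarz inequality, applied to the density ratio of a shifted normal law, now gives
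\[
\E\vert\partial_iF(Y+we_i)\vert\leq\sqrt{b_i}\,e^{C_qw^2/m}+e^{-c_qm}
\]
Integrate in $w$ from $0$ to $u$, and use also the trivial bound $\vert\phi_f(ue_{ij})\vert\leq\vert u\vert$. For each column $j$ and large $m$,
\[
\sum_{i=1}^d\phi_f(ue_{ij})^2\leq u^2\min\left\{4me^{C_qu^2/m},d\right\}
\]
Since $\sigma^2\leq\sup_f\int\phi_f^2d\Pi$, it follows that
\[
\sigma^2\leq8m^2\int_0^Re^{C_qu^2/m}u\ell(u)\,du+2md\int_R^\infty u\ell(u)\,du
\]
In the first integral, $[0,\sqrt m]$ contributes at most $C_q$, and $[\sqrt m,R]$ contributes at most $C_qm^{C_q\beta^2+1-q/2}$, which is bounded if $\beta$ is small enough. The second term is at most $C_qmdR^{2-q}\leq C_qm^2$. So $\sigma\leq C_qm$.
\end{proof}

\end{document}
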